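\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\smax}{s_{\max}}

\begin{document}

\title{The Price of Turnover in Monotone Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much regret is caused by arrivals, departures and rewiring in smooth monotone games with bounded strategy sets. The changes may be adversarial and the games need not be strongly monotone, so one replacement can move the equilibrium strategy of every agent. We introduce uncoupled gradient dynamics in which each agent steps from an average of its own iterates of $1,2,4,\dots$ rounds ago. Suppose that gradients are exact and that a fraction $\rho$ of the agents and links changes per round. After a transient that does not depend on the population size, the expected best-response regret in every round, averaged over the agents, is $O(\rho\log^2(1/\rho))$ if each cost is strongly convex in the agent's own strategy, and $O(\sqrt\rho\log(1/\rho))$ if it is only convex. These bounds use weights tuned to $\rho$; a fixed choice of weights loses only $\log\log$ factors. The first rate is optimal, including the logarithms: when the strategy dimension is large relative to the horizon, even a randomized central planner with gradient feedback cannot improve it. The second is optimal up to one logarithm among protocols in which information crosses one link per round.
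\end{abstract}

\section{Introduction}

Markets, communication networks and online platforms never keep the same participants for long. In a large system, many agents arrive, leave or change their links in every round, and the others notice only through their own payoffs. These changes accumulate, so there is no fixed average game to learn. They can also have global effects. In an example of Section~\ref{sec:local}, replacing one agent sends every equilibrium strategy to the opposite end of its range.

This paper asks how close to best-responding the agents can stay under such turnover. Some regret is unavoidable, since a newcomer has had no time to learn. We show that in monotone games with strongly convex individual costs, the whole population needs to pay only a squared logarithmic factor more than this, and that with gradient feedback this factor is necessary.

\subsection{Main contributions}

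We consider sequences of smooth monotone games with bounded strategy sets and at most $N$ agents at a time. The turnover rate $\rho$ is the expected number of arrivals and departures per round, plus the change in link weights, divided by $N$. Regret is measured against the best response in the current round. Average regret is its sum over the agents, divided by $N$. With exact gradient feedback, we prove the following.

\begin{enumerate}
\item \emph{Upper bounds.} An uncoupled rule keeps the expected average regret at $O(\rho\log^2(1/\rho))$ for strongly convex costs and at $O(\sqrt\rho\log(1/\rho))$ for convex costs. This holds in every round after the first $O(\rho^{-1/2}\log(1/\rho))$ (Corollary~\ref{cor:round}). The agents need no messages, no common starting time and no notice of changes. If $\rho$ is unknown, $\log\log$ factors are lost.
\item \emph{A price per change.} For strongly convex costs and a known horizon $T$, each change adds $O(\log^2T)$ to the total regret of the population, in the amortized sense and whatever its timing (Corollary~\ref{cor:total}).
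\item \emph{A matching lower bound.} For strongly convex costs, every algorithm with gradient feedback has worst-case average regret $\Omega(\rho\log^2(1/\rho))$, even if it is centralized and randomized. The instances have degree four and a strategy dimension that grows with the horizon (Theorem~\ref{thm:lower}).
\item \emph{A locality bound.} On a path with scalar strategies, $\mu$-strongly convex costs and independent random replacements, every local protocol has average regret $\Omega(\min\{\sqrt\rho,\rho/\mu\})$, even if agents know their costs (Theorem~\ref{thm:local}). The case $\mu=0$ is included.
\end{enumerate}

The upper bounds follow from one estimate, Theorem~\ref{thm:main}, which also allows errors in the feedback.

\subsection{Related works}

Our starting point is the work of Al Taha, Rokade and Parise \cite{source,lq} on \textit{random network games}. There, the network and the participants are redrawn independently from a fixed distribution, and gradient play converges when the expected game is strongly monotone. We keep their notion of regret, allow persistent adversarial changes, and drop strong monotonicity. In exchange, we assume Lipschitz gradients and bound the population average instead of each individual regret. The question of how much turnover learning can tolerate is due to Lykouris, Syrgkanis and Tardos \cite{lst}. They bound time-averaged welfare in games that admit a stable sequence of near-optimal allocations, without requiring play to be near equilibrium.

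For \textit{time-varying games}, the tracking bounds in \cite{duvocelle,yan,hadiji} rely on strong monotonicity or contraction. Closest to our upper bounds are \cite{zhang,anagnostides,dong}, which do not. Their guarantees involve the path length of exact or approximate equilibria, or the total deviation from an average game. For example, \cite{anagnostides} bounds the sum of squared equilibrium gaps of optimistic gradient play by such a path length plus the variation of the payoffs. Under turnover, the exact equilibrium can cross the whole strategy space in every round even when $\rho$ is of order $1/N$. Our bounds involve only the amount of change in the game.

In \textit{open multi-agent systems}, \cite{rabbat,deplano} study distributed optimization, and \cite{lei} studies equilibrium seeking under strong monotonicity. Lower bounds from the speed of information appear in \cite{galland} for open consensus and in \cite{scaman} for static optimization. Theorem~\ref{thm:local} uses the same principle.

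Several \textit{techniques} below have antecedents. Our rule combines the gradient correction of \cite{tseng,malitsky} with anchoring \cite{halpern}, and anchors at geometric scales appear in recursive regularization \cite{allenzhu}. Applying monotonicity between pairs of times is the idea behind Zames--Falb multipliers \cite{zames}. Comparing increments at lags $h$ and $2h$ is the idea behind Marchaud's inequality \cite{devore}. Theorem~\ref{thm:lower} uses random rotations, as is usual in oracle complexity \cite{woodworth}, and a Hilbert test matrix as in \cite{kwapien}. The same feature of prefix sums produces the squared logarithm in private continual counting \cite{henzinger}.

\subsection{Paper organization}

Section~\ref{sec:prelim} describes the stage game. Section~\ref{sec:model} defines turnover and the learning dynamics. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} concludes.

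\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$, and $\triangle$ for the symmetric difference of sets. Logarithms are natural unless a base is shown. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

\section{Preliminaries}\label{sec:prelim}

\subsection{One shot game}

Each agent $i$ in a finite set $\Ncal$ chooses $s_i\in\Scal_i\subset\R^n$ and pays $J_i(s)$, where $s\in\Scal:=\prod_i\Scal_i$. The game Jacobian $F$ has blocks $F_i(s):=\nabla_{s_i}J_i(s)$.

\begin{assumption}[Convexity, compactness and smoothness]\label{a:reg}
Each $\Scal_i$ is nonempty, convex and compact, and $\|s_i\|\le\smax$ on $\Scal_i$. Each $J_i$ is convex and differentiable in $s_i$. On $\Scal$, the operator $F$ is $L$-Lipschitz and $\|F_i\|\le L\smax$ for all $i$.
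\end{assumption}

\begin{assumption}[Monotonicity]\label{a:mono}
$(F(s)-F(s'))^\top(s-s')\ge0$ for all $s,s'\in\Scal$.
\end{assumption}

In a \emph{network game}, the cost of agent $i$ has the form $J_i(s_i,z_i)$ with $z_i=\sum_jG_{ij}s_j$. The matrix $G$ has zero diagonal, and its absolute row and column sums are at most one. We require $\nabla_{s_i}J_i$ to be bounded by $L\smax$ and $(L/2)$-Lipschitz in each argument, for $s_i\in\Scal_i$ and $\|z_i\|\le\smax$. Since $\|G\|_2\le1$, the Jacobian is then $L$-Lipschitz. This covers sparse networks as well as the dense networks of \cite{source}, whose weights are at most $1/N$.

We say that the costs are \emph{$\mu$-strongly convex} if each $J_i$ is $\mu$-strongly convex in $s_i$. This does not imply strong monotonicity, as the costs $\frac12\|s_i-z_i\|^2$ with a doubly stochastic $G$ show.

\begin{definition}[Regret and residual]
The regret and the residual of agent $i$ at $s$ are
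\[
R_i(s):=J_i(s)-\min_{s_i'\in\Scal_i}J_i(s_i',s_{-i}),\qquad r_i(s):=\min_\nu\|F_i(s)+\nu\|,
\]
where $\nu$ ranges over the normal cone of $\Scal_i$ at $s_i$.
\end{definition}

The second quantity is the tangent residual of \cite{cai22}. It controls the first in a standard way.

\begin{lemma}\label{lem:res}
Under Assumption~\ref{a:reg}, $R_i\le2\smax r_i$. If the costs are $\mu$-strongly convex with $\mu>0$, then $R_i\le r_i^2/(2\mu)$.
\end{lemma}
\begin{proof}
Let $s_i'\in\Scal_i$ and $d=s_i-s_i'$. Every normal vector $\nu$ has $\nu^\top d\ge0$. Hence $J_i(s)-J_i(s_i',s_{-i})\le r_i\|d\|-\frac\mu2\|d\|^2$, with $\mu=0$ in the convex case. Both bounds follow.
\end{proof}

\subsection{Learning in static repeated games}

In a fixed monotone game, optimistic gradient play has residual $O(k^{-1/2})$ after $k$ rounds \cite{cai22}. Pulling the iterate toward the initial point with a weight of order $1/k$ gives the optimal rate $O(1/k)$ \cite{cai23}.

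One might handle turnover by running such a method for $k$ rounds on a snapshot of the game. Its mean squared residual would be of order $k^{-2}$, but a fraction $\rho k$ of the agents would have changed in the meantime. Balancing these terms suggests only $\rho^{2/3}$. To get close to $\rho$, we will use all time scales at once.

\section{Time-Varying Network Games}\label{sec:model}

\subsection{Turnover model}

In round $k=0,1,\dots$, a set $\Ncal^k$ of at most $N$ agents plays a stage game with Jacobian $F^k$. Agent $i$ has a fixed strategy set and is present during an interval of rounds starting at $t_i$. An agent who returns receives a new label. Assumptions~\ref{a:reg} and~\ref{a:mono} are understood to apply to every stage game, with common $L$ and $\smax$. The games may be random and may depend on past play. We write $R_i^k$ and $r_i^k$ for the regret and residual of the played profile $s^k$ in game $k$.

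\begin{definition}[Turnover]
The turnover in round $k\ge1$ is
\[
v^k:=|\Ncal^k\triangle\Ncal^{k-1}|+\frac1{L\smax}\sup_s\sum_{i\in\Ncal^k\cap\Ncal^{k-1}}\|F_i^k(s)-F_i^{k-1}(s)\|.
\]
Here $s$ ranges over profiles of $\Ncal^k\cup\Ncal^{k-1}$, and each Jacobian reads the strategies of its own population. We set $v^k:=0$ for $k\le0$ and $V(t,k):=v^{t+1}+\dots+v^k$.
\end{definition}

For network games in which each agent keeps its cost function,
\[
v^k\le|\Ncal^k\triangle\Ncal^{k-1}|+\tfrac12\sum_{i,j}|G_{ij}^k-G_{ij}^{k-1}|,
\]
where absent agents have zero weights. Thus replacing an agent, together with all of its links, contributes at most $4$. The definition also allows costs to drift.

\begin{lemma}\label{lem:hybrid}
Suppose that Assumptions~\ref{a:reg} and~\ref{a:mono} hold. Let $0\le t<k$ and $I=\Ncal^k\cap\Ncal^t$. Let $\hat s$ equal $s^t$ on $\Ncal^t$ and $s^k$ on $\Ncal^k\setminus\Ncal^t$. Then
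\begin{gather}
\sum_{i\in I}(F_i^k(s^k)-F_i^k(\hat s))^\top(s_i^k-s_i^t)\ge0,\label{eq:hyb1}\\
|\Ncal^k\triangle\Ncal^t|+\frac1{L\smax}\sum_{i\in I}\|F_i^k(\hat s)-F_i^t(s^t)\|\le V(t,k).\label{eq:hyb2}
\end{gather}
\end{lemma}
\begin{proof}
On $\Ncal^k$, the profiles $s^k$ and $\hat s$ differ only in $I$, so \eqref{eq:hyb1} is the monotonicity of $F^k$. For \eqref{eq:hyb2}, extend $\hat s$ arbitrarily to all other agents. We have $F^t(s^t)=F^t(\hat s)$, and the agents of $I$ are present in all rounds from $t$ to $k$. The triangle inequality over these rounds gives the claim.
\end{proof}

After round $k$, agent $i\in\Ncal^k$ observes $g_i^k=F_i^k(s^k)+\xi_i^k$, where $\|g_i^k\|\le L\smax$. The feedback is \emph{exact} if all errors $\xi_i^k$ vanish.

\begin{assumption}[Turnover rate and feedback errors]\label{a:rate}
There are $\rho,\sigma\ge0$ and an integer $W\ge1$ such that, for all $k\ge0$,
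\[
\E\,V(k,k+W)\le\rho NW,\qquad \E\sum_{i\in\Ncal^k}\|\xi_i^k\|^2\le\sigma^2L^2\smax^2N.
\]
\end{assumption}

The case $W=1$ bounds the expected turnover of each round. Larger $W$ allows bursts.

\subsection{Learning dynamics}

Choose $\gamma_1,\gamma_2,\ldots\ge0$ with sum at most one. Set $w_j:=2^{-j}\gamma_j$ for $j\ge1$ and $w_0=\gamma_0:=1-\sum_{j\ge1}w_j\in[\frac12,1]$. Then
\begin{equation}\label{eq:weights}
\sum_{j\ge0}w_j=1,\qquad\sum_{j\ge0}2^jw_j=\sum_{j\ge0}\gamma_j\le2.
\end{equation}
On arrival, agent $i$ plays any $s_i^{t_i}\in\Scal_i$ and sets $y_i^{t_i}:=s_i^{t_i}$. In each later round it uses
\begin{equation}\label{eq:dyn}
a_i^k=\sum_{j\ge0}w_j\,y_i^{\max\{k-2^j,\,t_i\}},\qquad
s_i^k=\Pi_{\Scal_i}\big[a_i^k-\tau g_i^{k-1}\big],\qquad
y_i^k=s_i^k-\tau(g_i^k-g_i^{k-1}),
\end{equation}
with $\tau:=1/(4000L)$. We have not optimized the constants. For $w_0=1$, this is the forward-reflected-backward method \cite{malitsky}.

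We call the weights \emph{$m$-admissible}, for an integer $m\ge1$, if $\gamma_j\ge\frac1{2(j+1)^2}$ for $0\le j<m$. We then set
\[
\Gamma:=\sum_{j=0}^{m-1}\frac1{\gamma_j}\ge1.
\]
Two choices will be used.
\begin{itemize}
\item The \emph{tuned weights of depth $m$} are $\gamma_j=\frac1{2m}+\frac1{2j(j+1)}$ for $1\le j<m$ and $\gamma_j=0$ for $j\ge m$. They are $m$-admissible with $\Gamma\le2m^2$, and they require storing $2^{m-1}$ iterates.
\item The \emph{universal weights} are $\gamma_j=\frac1{\log_2(j+1)}-\frac1{\log_2(j+2)}$ for $j\ge1$. They satisfy $\gamma_j\ge\frac{\log2}{(j+2)\log^2(j+2)}$. Since $\log^2x\le4x/e^2$ for $x\ge1$, they are $m$-admissible for every $m$, with $\Gamma\lesssim m^2\log^2(m+1)$.
\end{itemize}

We now rewrite the dynamics as a single relation for the whole population. In the rest of this section and in the proof of Theorem~\ref{thm:main}, we rescale so that $L=\smax=1$. All vectors are extended by zero to absent agents. For $k<0$, set $\Ncal^k:=\Ncal^0$ and $y^k:=y^0$.

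For $i\in\Ncal^k$, define $q_i^k:=y_i^k-a_i^k$ if $k>t_i$, and $q_i^k:=-\tau g_i^k$ if $k=t_i$. The optimality condition of the projection in \eqref{eq:dyn} gives
\begin{equation}\label{eq:q}
q_i^k=-\tau(g_i^k+\nu_i^k)\quad\text{with $\nu_i^k$ normal to $\Scal_i$ at $s_i^k$,}
\end{equation}
where $\nu_i^{t_i}=0$. Define also
\[
D^k:=\sum_{j\ge0}w_j(y^k-y^{k-2^j}),\qquad\zeta^k:=D^k-q^k,\qquad e^k:=s^k-y^k.
\]
The vector $\zeta^k$ accounts for the history that newcomers lack and that departing agents take away. Note that $\|e_i^k\|\le2\tau$, $\|y_i^k\|\le2$ and $\|q_i^k\|\le4$.

To \emph{average} an expression means to shift all its time indices by an independent uniform offset in $\{0,\dots,W-1\}$, take the expectation, and divide by $N$. Averaging the Euclidean inner product gives
\[
\langle x^k,\tilde x^t\rangle_*:=\frac1{NW}\sum_{\theta=0}^{W-1}\E\big[(x^{k+\theta})^\top\tilde x^{t+\theta}\big],
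\]
with associated norm $\|\cdot\|_*$. By Assumption~\ref{a:rate}, $\|\xi^k\|_*\le\sigma$, and the average of $V(t,k)$ is at most $\rho(k-t)$ for all integers $t<k$.

\begin{proposition}\label{prop:basic}
Suppose that Assumptions~\ref{a:reg}--\ref{a:rate} hold. For $k\ge1$,
\begin{gather}
\|\zeta^k\|_*^2\le8\rho,\label{eq:zeta}\\
(1-\tau)\|e^k\|_*\le\tau\big(\|y^k-y^{k-1}\|_*+\|e^{k-1}\|_*+\sqrt{2\rho}+2\sigma\big).\label{eq:e}
\end{gather}
Moreover, for $1\le t<k$,
\begin{align}
\langle D^k-D^t,y^k-y^t\rangle_*\le{}&20\rho(k-t)+2\tau\sigma\|y^k-y^t\|_*\nonumber\\
&+\big(2\tau\sigma+\|D^k\|_*+\|D^t\|_*\big)\big(\|e^k\|_*+\|e^t\|_*\big).\label{eq:mono}
\end{align}
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:zetai}
\|\zeta_i^k\|\le2\sum_{j\ge0}w_j\mathbf 1\{i\in\Ncal^k\triangle\Ncal^{k-2^j}\}\le2.
\end{equation}
If $i\in\Ncal^k$ and $t_i<k$, then $\zeta_i^k=\sum_jw_j\mathbf 1\{i\notin\Ncal^{k-2^j}\}\,y_i^{t_i}$. If $t_i=k$, then $\zeta_i^k=s_i^k+\tau g_i^k$ and all the indicators in \eqref{eq:zetai} equal one. If $i\notin\Ncal^k$, then $\zeta_i^k=-\sum_jw_jy_i^{k-2^j}$. This proves \eqref{eq:zetai}. Since $|\Ncal^k\triangle\Ncal^{k-2^j}|\le V(k-2^j,k)$, it follows from \eqref{eq:weights} that the average of $\sum_i\|\zeta_i^k\|$ is at most $4\rho$. This gives \eqref{eq:zeta}.

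Next, $e^k$ equals $\tau(g^k-g^{k-1})$ on $I=\Ncal^k\cap\Ncal^{k-1}$ and vanishes elsewhere. With $\hat s$ from Lemma~\ref{lem:hybrid} for $t=k-1$, we have on $I$
\[
g^k-g^{k-1}=[F^k(s^k)-F^k(\hat s)]+[F^k(\hat s)-F^{k-1}(s^{k-1})]+[\xi^k-\xi^{k-1}].
\]
The first bracket has norm at most $\|s^k-s^{k-1}\|$. Each block of the second has norm at most $2$, so by \eqref{eq:hyb2} its squared norm is at most $2v^k$. Taking $\|\cdot\|_*$ and substituting $s=y+e$ gives \eqref{eq:e}.

For \eqref{eq:mono}, write $\Delta x:=x^k-x^t$ and let $I=\Ncal^k\cap\Ncal^t$. An agent in $\Ncal^k\triangle\Ncal^t$ contributes at most $4$ to $\Delta q^\top\Delta s$. For $i\in I$, \eqref{eq:q} and the monotonicity of the normal cone give $\Delta q_i^\top\Delta s_i\le-\tau\Delta g_i^\top\Delta s_i$. Using \eqref{eq:hyb1}, $\|\Delta s_i\|\le2$ and \eqref{eq:hyb2}, we obtain
\begin{align*}
\Delta q^\top\Delta s&\le4|\Ncal^k\triangle\Ncal^t|+2\tau\sum_{i\in I}\|F_i^k(\hat s)-F_i^t(s^t)\|+\tau\|\Delta\xi\|\|\Delta s\|\\
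&\le4V(t,k)+\tau\|\Delta\xi\|\|\Delta s\|.
\end{align*}
Also, $\Delta\zeta^\top\Delta s\le2\sum_i(\|\zeta_i^k\|+\|\zeta_i^t\|)$, whose average is at most $16\rho$. Hence
\[
\langle\Delta D,\Delta s\rangle_*\le20\rho(k-t)+2\tau\sigma\|\Delta s\|_*.
\]
Substituting $\Delta s=\Delta y+\Delta e$ and applying the Cauchy--Schwarz inequality gives \eqref{eq:mono}.
\end{proof}

\section{Convergence and Regret Analysis}\label{sec:upper}

\subsection{Convergence}

The analysis never refers to an equilibrium. It compares the trajectory with its own shift by $h=2^j$ rounds. The anchor at lag $h$ then bounds the speed of play at scale $h$ by the speed at scale $2h$, up to a small loss. At the largest scale, the speed is small because the strategy sets are bounded.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:reg}--\ref{a:rate} hold and that all agents follow \eqref{eq:dyn} with the same $m$-admissible weights. Then, for every $k\ge1$,
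\[
\frac1{NW}\sum_{t=k}^{k+W-1}\E\sum_{i\in\Ncal^t}(r_i^t)^2\lesssim L^2\smax^2\Big(\Gamma\rho+\Gamma^2\sigma^2+4^{-m}+\frac{\Gamma^2}{k^2}\Big).
\]
\end{theorem}

\begin{proof}
For integers $k$ and $j\ge0$, define the speed at scale $2^j$ by
\[
u_j^k:=2^{-j}\|y^k-y^{k-2^j}\|_*\le4\cdot2^{-j}.
\]
For $k\ge1$, let
\[
\phi(k):=5\sqrt{\Gamma\rho}+2\Gamma\sigma+4\cdot2^{-m}+\frac{64\Gamma}k,\qquad
c_j:=1+\sum_{l=j}^{m-1}\frac1{\gamma_l}\Big(\frac1\Gamma+\frac{2^{-l}}{24}\Big),
\]
with $c_j=1$ for $j\ge m$. Admissibility and $\sum_{l\ge0}(l+1)^22^{-l}=12$ give $1\le c_j\le3$. We claim that
\begin{equation}\label{eq:claim}
u_j^k\le c_j\phi(k)\qquad\text{for all }j\ge0,\ k\ge1.
\end{equation}

Fix $T\ge1$, and let $M$ be the supremum of $u_j^k/(c_j\phi(k))$ over $j\ge0$ and $1\le k\le T$. Suppose that $M>1$. The ratio is at most one for $j\ge m$, so the supremum is attained at some $(j,k)$ with $j<m$. Put
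\[
h:=2^j,\qquad P:=M\phi(k),\qquad u:=u_j^k=c_jP.
\]
From $64\Gamma/k<P\le u\le4/h$, we get
\begin{equation}\label{eq:klarge}
k>16\Gamma h,\qquad \frac1k<\frac P{64\Gamma}.
\end{equation}
In particular, $k-h\ge k/2\ge1$ and $\phi(k-h)\le2\phi(k)$. We derive contradictory bounds on
\[
X:=\frac{\langle D^k-D^{k-h},\,y^k-y^{k-h}\rangle_*}{h^2u}.
\]

\emph{Step 1: an upper bound on $X$.} For $1\le t\le T$, we have
\begin{equation}\label{eq:De}
\|D^t\|_*\le\sum_l\gamma_lu_l^t\le6M\phi(t),\qquad\|e^t\|_*\le5\tau M\phi(t).
\end{equation}
The first bound follows from \eqref{eq:weights}. The second holds at $t=1$ because $\|e^1\|_*\le2\tau$. For $t\ge2$ it follows by induction: since $\phi(t-1)\le2\phi(t)$ and $\sqrt{2\rho}+2\sigma\le\phi(t)$, inequality \eqref{eq:e} gives
\[
(1-\tau)\|e^t\|_*\le(4+10\tau)\tau M\phi(t)\le5(1-\tau)\tau M\phi(t).
\]
Now apply \eqref{eq:mono} with $t=k-h$. By \eqref{eq:De}, its last term is at most $19P\cdot15\tau P$. Using $u\ge P$, $P^2\ge25\Gamma\rho$ and $P\ge2\Gamma\sigma$, we obtain
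\begin{equation}\label{eq:Xup}
X\le\frac{20\rho}{hP}+\frac{2\tau\sigma}h+\frac{285\tau P}{h^2}
\le\Big(\frac45+\tau\Big)\frac P{\Gamma h}+\frac{285\tau P}{h^2}
<\frac P{\Gamma h}+\frac P{12h^2}.
\end{equation}

\emph{Step 2: a lower bound on $X$.} Let $\delta^t:=y^t-y^{t-h}$, so that
\[
D^k-D^{k-h}=\sum_lw_l(\delta^k-\delta^{k-2^l}).
\]
For the term $l=j$, we use the identity $\delta^k-\delta^{k-h}=2\delta^k-(y^k-y^{k-2h})$. The Cauchy--Schwarz inequality, applied to each term, gives
\begin{equation}\label{eq:key}
X\ge2w_j(u-u_{j+1}^k)+\sum_{l\ne j}w_l\big(u-u_j^{k-2^l}\big).
\end{equation}
By the definition of $M$, the first term is at least
\[
2w_j(c_j-c_{j+1})P=\frac{2P}{\Gamma h}+\frac P{12h^2}.
\]
If $2^l\le k/2$, the definition of $M$ also gives
\[
u-u_j^{k-2^l}\ge-Mc_j\big(\phi(k-2^l)-\phi(k)\big)\ge-3M\cdot\frac{128\Gamma\,2^l}{k^2}\ge-\frac{6\cdot2^lP}k.
\]
By \eqref{eq:weights} and \eqref{eq:klarge}, these lags contribute at least $-12P/k\ge-3P/(4\Gamma h)$ to \eqref{eq:key}. The lags with $2^l>k/2$ have total weight at most $4/k$, and for each of them $u-u_j^{k-2^l}\ge-4/h$. They contribute at least $-16/(hk)\ge-P/(4\Gamma h)$. Altogether,
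\[
X\ge\frac P{\Gamma h}+\frac P{12h^2}.
\]
This contradicts \eqref{eq:Xup}, and \eqref{eq:claim} follows.

\emph{Step 3: the residuals.} By \eqref{eq:claim} and \eqref{eq:zeta}, $\|q^k\|_*\le\|D^k\|_*+\|\zeta^k\|_*\le7\phi(k)$. By \eqref{eq:q}, $r_i^k\le\|q_i^k\|/\tau+\|\xi_i^k\|$. Hence $\|r^k\|_*\le8\phi(k)/\tau$. Squaring and undoing the rescaling proves the theorem.
\end{proof}

\subsection{Regret guarantees}

We first consider steady turnover.

\begin{corollary}\label{cor:round}
Suppose that Assumptions~\ref{a:reg} and~\ref{a:mono} hold, that the feedback is exact, and that $\E v^k\le\rho N$ for all $k$, where $0<\rho\le1/4$. Let the agents follow \eqref{eq:dyn} with the tuned weights of depth $m=\lceil\log_4(1/\rho)\rceil$. Then, for every $k\ge m/\sqrt\rho$,
\[
\frac1N\,\E\sum_{i\in\Ncal^k}R_i^k\lesssim L\smax^2\sqrt\rho\,\log\frac1\rho.
\]
If the costs are $\mu$-strongly convex with $\mu>0$, then also
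\[
\frac1N\,\E\sum_{i\in\Ncal^k}R_i^k\lesssim\frac{L^2\smax^2}\mu\,\rho\log^2\frac1\rho.
\]
With the universal weights, the same bounds hold for $k\ge\lambda/\sqrt\rho$, with $\lambda:=m\log(m+1)$ in place of $\log(1/\rho)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $W=1$ and $\sigma=0$. Each term in parentheses is $O(m^2\rho)$ for the tuned weights and $O(\lambda^2\rho)$ for the universal weights. Lemma~\ref{lem:res} and the Cauchy--Schwarz inequality give the result.
\end{proof}

Averaging over agents is necessary here, since an agent whose only neighbor is replaced in every round can be kept at constant regret. The average is also what matters for efficiency. If a stage game is $(\alpha,\beta)$-smooth in the sense of \cite{roughgarden}, with $\beta<1$, its social cost at $s^k$ is at most $(\alpha\,\mathrm{OPT}^k+\sum_iR_i^k)/(1-\beta)$. This holds round by round, however unstable the social optimum is.

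The next result places no restriction on the timing of the changes.

\begin{corollary}\label{cor:total}
Suppose that Assumptions~\ref{a:reg} and~\ref{a:mono} hold and that the feedback is exact. Let $T\ge2$, and let the agents follow \eqref{eq:dyn} with the tuned weights of depth $\lceil\log_4T\rceil$. Put $V_T:=|\Ncal^0|+V(0,T-1)$. Then, on every realization,
\[
\sum_{k=0}^{T-1}\sum_{i\in\Ncal^k}(r_i^k)^2\lesssim L^2\smax^2V_T\log^2T.
\]
Hence the total regret is $O(L\smax^2\sqrt{NTV_T}\log T)$. For $\mu$-strongly convex costs with $\mu>0$, it is $O(\mu^{-1}L^2\smax^2V_T\log^2T)$.
\end{corollary}
\begin{proof}
Fix a realization, and regard its games and entry strategies as deterministic. We may assume $V_T>0$. Insert $k_0$ empty rounds at the beginning, and repeat the game of round $T-1$ forever at the end. The rule \eqref{eq:dyn} does not use the round number, so play is only shifted in time. The new sequence has total turnover $V_T$ and at most $V_T$ agents in any round. Apply Theorem~\ref{thm:main} with $V_T$ in place of $N$ and with $W=T$, $\rho=1/T$ and $k=k_0$. Letting $k_0\to\infty$ gives the first bound. The others follow from Lemma~\ref{lem:res} and the Cauchy--Schwarz inequality.
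\end{proof}

Finally, fast independent fluctuations can be treated as feedback errors. In the model of \cite{source}, there are $N$ fixed agents, and each round uses a fresh network with weights $G_{ij}P_{jj}/N$. The links $G_{ij}\in[0,1]$ and the participation indicators $P_{jj}\in\{0,1\}$ are independent, with fixed distributions. Each agent participates with probability at least $p_0>0$ and observes its gradient only when it does.

Group the rounds into blocks of length $d:=\lceil p_0^{-1}\log N\rceil$. Let each agent hold its strategy during a block and make one update \eqref{eq:dyn} per block. It uses the first gradient that it observed in the block, or zero if it observed none.

\begin{corollary}\label{cor:random}
In this model, suppose that $N\ge4$, that the realized games are network games satisfying Assumption~\ref{a:reg}, and that the expected Jacobian $\widetilde F$ is monotone. With the tuned weights of depth $\lceil\log_4N\rceil$, the regret in the realized game of each round $k\ge d$ satisfies
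\[
\frac1N\,\E\sum_iR_i^k\lesssim L\smax^2\Big(\frac1{\sqrt N}+\frac dk\Big)\log^2N.
\]
\end{corollary}
\begin{proof}
For fixed $s$, the aggregate $z_i$ is a sum of independent vectors of norm at most $\smax/N$. It is also independent of $P_{ii}$. The realized Jacobian $F$ therefore satisfies
\begin{equation}\label{eq:var}
\E\|F_i(s)-\widetilde F_i(s)\|^2\le L^2\,\E\|z_i-\E z_i\|^2\le L^2\smax^2/N.
\end{equation}
An agent misses a whole block with probability at most $1/N$. So Theorem~\ref{thm:main} applies to the expected game, with blocks as rounds, $\rho=0$ and $\sigma^2=2/N$. Round $k\ge d$ lies in block $\lfloor k/d\rfloor\ge k/(2d)$. The residuals in the realized and expected games differ by at most $\|F_i(s^k)-\widetilde F_i(s^k)\|$, and $s^k$ is independent of the network of round $k$. Conclude with \eqref{eq:var} and Lemma~\ref{lem:res}.
\end{proof}

For comparison, the bound of \cite{source} for each individual agent is of order $\sqrt{N/k}+\sqrt{(\log N)/N}$ and requires strong monotonicity.

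\section{Lower Bounds}\label{sec:lower}

\subsection{Gradient feedback}

A \emph{planner} is a randomized algorithm that chooses the whole profile $s^k$, including the strategies of newcomers, after observing $F^0(s^0),\dots,F^{k-1}(s^{k-1})$. It knows the distribution from which the sequence of games is drawn.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,N_0>0$ with the following property. For all $N\ge N_0$ and $T\ge1$, there are a dimension $n$ and a random sequence of network games with $N$ agents such that:
\begin{enumerate}
\item the games satisfy Assumptions~\ref{a:reg} and~\ref{a:mono} with $L=4$ and $\smax=1$, the costs are $1$-strongly convex, and each agent has at most four neighbors;
\item the only change in each round is the replacement of one agent;
\item every planner satisfies
\[
\frac1T\sum_{k=T}^{2T-1}\E\sum_iR_i^k\ge c\log^2N.
\]
\end{enumerate}
\end{theorem}

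Taking $N=\lceil4/\rho\rceil$ gives turnover at most $\rho N$ and average regret $\Omega(\rho\log^2(1/\rho))$, arbitrarily late in the play. Independent disjoint copies give the same bound for arbitrarily large populations. Thus the dependence on $\rho$ in the second bound of Corollary~\ref{cor:round} is optimal.

In the construction, a butterfly network spreads each replacement over many pairs of agents. Each pair must absorb its share through an unknown rotation.

\begin{proof}
\emph{Step 1: the games.} Let $p$ be the largest integer with $(4p+3)16^p\le N$, and put $H:=4^p$. There are $H^2$ strings $x\in\{0,1\}^{4p}$. For each of them, create positions $(l,x)$ for $0\le l\le4p$ and two more positions $(A,x)$ and $(B,x)$. Any remaining agents are isolated, with cost $\frac12\|s_i\|^2$ on the unit ball, and we ignore them.

Split $\R^n$ into orthogonal subspaces $\Ucal$ and $\Vcal$, where $\Vcal$ has an orthonormal basis $(f_t)_{-H<t<2T+H}$. The strategy set is the unit ball of $\Vcal$ in layers $l<4p$, the ball of radius $H^{-1/2}$ of $\Vcal$ in layer $4p$, and the unit ball of $\Ucal$ at $(A,x)$ and $(B,x)$. Each cost is $\frac12\|s_i-\beta_i(s)\|^2$, with the following targets $\beta_i$.
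\begin{itemize}
\item Number $H$ of the positions in layer $0$ by the residues modulo $H$. In round $k$, for each $t\in(k-H,k]$, position $t\bmod H$ has the constant target $f_t$. This requires one replacement per round. The other targets in layer $0$ are zero.
\item For $l\ge1$, the target of $(l,x)$ is $(s_{(l-1,x')}+(-1)^{x_l}s_{(l-1,x'')})/\sqrt2$. Here $x'$ and $x''$ are obtained from $x$ by setting bit $l$ to $0$ and to $1$.
\item Write $\eta_x:=s_{(4p,x)}$ and $b_x:=s_{(B,x)}$. The target of $(A,x)$ is $O_x(b_x+\eta_x)$, and the target of $(B,x)$ is $s_{(A,x)}$. The $O_x$ are independent Haar-distributed orthogonal matrices, fixed over time.
\end{itemize}
Give weight $1$ to the link by which $(B,x)$ observes $(A,x)$, and weight $\pm\frac12$ to the other links. Each target is then a constant or a linear function of $z_i$ with operator norm at most $2$. So these are network games with $L=4$.

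The map from one layer to the targets of the next is orthogonal, and $\Ucal\perp\Vcal$. Hence $\|\beta(s)-\beta(s')\|=\|s-s'\|$ on $\Scal$, and $F(s)=s-\beta(s)$ is monotone.

Let $\delta_i^k:=s_i^k-\Pi_{\Scal_i}[\beta_i(s^k)]$. The projection inequality gives $R_i^k\ge\frac12\|\delta_i^k\|^2$. From now on, sums over $k$ run from $T$ to $2T-1$. It suffices to show that
\[
\Ecal^2:=\sum_k\sum_i\|\delta_i^k\|^2\gtrsim Tp^2
\]
with probability at least $1/2$.

\emph{Step 2: the inputs of the pairs.} Let $\bar s^k$ be the profile of the layers in which every agent meets its target. The map from layer $0$ to layer $l$ is orthogonal and the $f_t$ are orthonormal, so each $\bar s_i^k$ has norm at most one. The map to layer $4p$ is a normalized Hadamard matrix with entries $\pm1/H$. In that layer, $\bar s^k$ therefore equals
\[
\bar\eta_x^k=\frac1H\sum_{t=k-H+1}^k\epsilon_{x,t}f_t,
\]
where the sign $\epsilon_{x,t}$ depends only on $x$ and $t\bmod H$. This vector has norm $H^{-1/2}$, so $\bar s^k$ is feasible.

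Projections are nonexpansive. So the norm of $s^k-\bar s^k$ on a layer is at most its norm on the previous layer, if any, plus the norm of $\delta^k$ on the layer itself. Summing over layers and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:input}
\sum_x\sum_k\|\eta_x^k-\bar\eta_x^k\|^2\le(4p+1)\Ecal^2.
\end{equation}

\emph{Step 3: the errors of the pairs.} Put $E_x^k:=O_x(b_x^k+\eta_x^k)-b_x^k$. Given its random seed and the other matrices, the planner sees $O_x$ only through the vectors $O_x(b_x^t+\eta_x^t)$. Apply Lemma~\ref{lem:rotation} in the appendix with $K=2T$, and take a union bound over $x$. If $n$ is large enough, then with probability at least $1/2$ there are matrices $\Phi_x$ such that, for all $x$ and $k<2T$,
\begin{equation}\label{eq:event}
\eta_x^k=\Phi_xE_x^k,\qquad\|\Phi_x\|_F^2\le3T,\qquad\|\Pi_\Vcal O_x(b_x^k+\eta_x^k)\|\le\frac1{2H}.
\end{equation}
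We work on this event. The target of $(A,x)$ has norm at most $\sqrt{1+1/H}\le1+1/(2H)$. By \eqref{eq:event}, it lies within $1/H$ of the unit ball of $\Ucal$. The target of $(B,x)$ is feasible. Hence $\|E_x^k\|\le1/H+\|\delta_{(A,x)}^k\|+\|\delta_{(B,x)}^k\|$, and
\begin{equation}\label{eq:pair}
\Big(\sum_x\sum_k\|E_x^k\|^2\Big)^{1/2}\le\sqrt T+\sqrt2\,\Ecal.
\end{equation}

\emph{Step 4: test vectors.} Define
\[
\psi_x^k:=\sum_{2^p\le|u|<H}\frac{\epsilon_{x,k-u}}u\,f_{k-u}.
\]
Then
\begin{equation}\label{eq:test}
(\psi_x^k)^\top\bar\eta_x^k=\frac1H\sum_{u=2^p}^{H-1}\frac1u\ge\frac{p\log2}H,\qquad\|\psi_x^k\|^2\le4\cdot2^{-p}.
\end{equation}
Let $\Psi_x$ and $E_x$ be the matrices with columns $\psi_x^k$ and $E_x^k$, for $T\le k<2T$. In the basis $(\epsilon_{x,t}f_t)$, the matrix $\Psi_x$ is a submatrix of a convolution operator whose symbol has modulus $2|\sum_{u=2^p}^{H-1}\sin(u\omega)/u|$. The partial sums of $\sum_{u\ge1}\sin(u\omega)/u$ are bounded uniformly in $\omega$ and in their length \cite{zygmund}. So $\|\Psi_x\|_2\le\kappa$ for an absolute constant $\kappa$. By \eqref{eq:event},
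\begin{equation}\label{eq:dual}
\sum_k(\psi_x^k)^\top\eta_x^k=\operatorname{tr}(\Psi_x^\top\Phi_xE_x)\le\kappa\sqrt{3T}\,\|E_x\|_F.
\end{equation}
Sum the first inequality of \eqref{eq:test} over $x$ and $k$, and write $\bar\eta=\eta+(\bar\eta-\eta)$. Bound the first part by \eqref{eq:dual} and \eqref{eq:pair}, and the second by \eqref{eq:test} and \eqref{eq:input}. With the Cauchy--Schwarz inequality, this gives
\[
HTp\log2\le\kappa H\sqrt{3T}\,\big(\sqrt T+\sqrt2\,\Ecal\big)+2H\sqrt{T(4p+1)2^{-p}}\;\Ecal.
\]
Since $(4p+1)2^{-p}\le4$, we conclude that
\[
\big(p\log2-\sqrt3\,\kappa\big)\sqrt T\le\big(\sqrt6\,\kappa+4\big)\Ecal.
\]
For $N_0$ large enough, this yields $\Ecal^2\gtrsim Tp^2\gtrsim T\log^2N$.
\end{proof}

\subsection{Local protocols}\label{sec:local}

The previous bound uses high dimension and unknown costs. The next one uses neither. In a \emph{local protocol}, each agent knows its own cost function and the weights of its links, and exchanges arbitrary messages with its neighbors once per round. Agents may share randomness that is independent of the games, and may pass their memory to their successors. The dynamics \eqref{eq:dyn} are local, provided that the entry strategies are chosen locally.

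\begin{theorem}\label{thm:local}
Let $\mu\in[0,1]$, $\rho\in(0,1]$ and $a:=\lceil\rho^{-1/2}\rceil$. There is a random sequence of network games on a path of $N=2a+1$ agents with the following properties. The strategy sets are $[-1,1]$, the costs are $\mu$-strongly convex, and Assumptions~\ref{a:reg} and~\ref{a:mono} hold with $L=4$. In each round, each agent is replaced independently with probability $\rho$. Every local protocol satisfies
\[
\frac1N\,\E\sum_iR_i^k\gtrsim\min\Big\{\sqrt\rho,\frac\rho\mu\Big\}\qquad\text{for all }k\ge a,
\]
where $\rho/0:=\infty$.
\end{theorem}

\begin{proof}
Position $i$ carries a fair random sign $\epsilon_i$, which is redrawn independently whenever its agent is replaced. Put $\alpha:=(1+\mu)/2$ and $\beta:=(1-\mu)/2$. Let $\mu_1=\mu_N:=\alpha$, and $\mu_i:=\mu$ otherwise. With the conventions $s_0=1$ and $s_{N+1}=0$, the costs are
\[
J_i(s)=\tfrac12\mu_is_i^2+s_i\big(-\alpha_i\epsilon_is_{i-1}+\beta\epsilon_{i+1}s_{i+1}\big),
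\]
where $\alpha_1:=1$ and $\alpha_i:=\alpha$ for $i\ge2$. Since $\alpha+\beta=1$, these are network games with $L=4$.

The profile $\bar s_i:=\epsilon_1\cdots\epsilon_i$ satisfies $F(\bar s)=0$. With $u_i:=\bar s_i(s_i-\bar s_i)$, we have for all $s\in\R^N$
\begin{equation}\label{eq:form}
F(s)^\top(s-\bar s)=\tfrac12(u_1^2+u_N^2)+\tfrac\mu2\sum_{i<N}(u_i-u_{i+1})^2.
\end{equation}
As $F$ is affine, it is monotone. For $\theta\in[0,1]$, consider the deviation of agent $i$ to $s_i+\theta(\bar s_i-s_i)$. By \eqref{eq:form} and $|u_i|\le2$,
\begin{equation}\label{eq:dev}
\sum_iR_i(s)\ge\theta F(s)^\top(s-\bar s)-\frac{\theta^2}2\sum_i\mu_iu_i^2\ge\frac\theta4u_N^2-2\theta^2\mu N.
\end{equation}

Fix $k\ge a$. With probability $1-(1-\rho)^{a^2}\ge1/2$, some position $j\le a$ is replaced during the rounds $k-a+1,\dots,k$. Condition on replacement times for which this happens. By round $k$, news of the current sign $\epsilon_j$ has reached at most position $j+a<N$. So $\epsilon_j$ is independent of $s_N^k$ and the other current signs, taken jointly. Hence $s_N^k\bar s_N$ has conditional mean zero, and $u_N^2$ has conditional mean at least one.

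Thus $\E u_N^2\ge1/2$. Choosing $\theta=\min\{1,1/(32\mu N)\}$ in \eqref{eq:dev} gives $\E\sum_iR_i^k\ge\theta/16$. The claim follows from $N\le5/\sqrt\rho$.
\end{proof}

Here $\E v^k\le4\rho N$, and disjoint copies again give arbitrarily large populations. The case $\mu=0$ shows that the first bound of Corollary~\ref{cor:round} is within one logarithm of the best local protocol. For $\mu>0$, the form \eqref{eq:form} is positive definite, so $\bar s$ is the unique equilibrium. Replacing the first agent by one of opposite sign turns it into $-\bar s$, which is the example mentioned in the introduction.

\section{Conclusion}\label{sec:concl}

In smooth monotone games with bounded strategy sets, a population can stay close to best-responding on average even when the equilibrium moves too fast to be followed. For strongly convex costs and gradient feedback, the optimal dimension-free average regret is of order $\rho\log^2(1/\rho)$, and uncoupled agents attain it. For merely convex costs, one logarithmic factor remains between our upper bound and the lower bound $\sqrt\rho$ for local protocols. We have also not determined the exact logarithmic factors in fixed dimension.

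\section{Appendix}

\begin{lemma}\label{lem:rotation}
Fix integers $K,d\ge1$ and $\varepsilon>0$. Let $\R^n=\Ucal\oplus\Vcal$ be an orthogonal decomposition with $\dim\Vcal=d$, and let $O$ be a Haar-distributed orthogonal matrix. For $k=0,\dots,K-1$, an algorithm chooses $b^k\in\Ucal$ and $\eta^k\in\Vcal$ of norm at most one, and then observes $O(b^k+\eta^k)$. With probability tending to one as $n\to\infty$, uniformly over algorithms:
\begin{enumerate}
\item $\|\Pi_\Vcal O(b^k+\eta^k)\|\le\varepsilon$ for all $k$;
\item there is a matrix $\Phi$ with $\|\Phi\|_F^2\le K+1$ such that $\eta^k=\Phi\big(O(b^k+\eta^k)-b^k\big)$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic and that $n>K$. Apply the Gram--Schmidt process to the queries $b^k+\eta^k$, adding a new direction by a fixed rule whenever a query supplies none. This gives orthonormal vectors $x_0,\dots,x_{K-1}$. Query $k$ lies in the span of $x_0,\dots,x_k$, and $x_k$ is determined by $Ox_0,\dots,Ox_{k-1}$.

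By the invariance of Haar measure, given $Ox_0,\dots,Ox_{k-1}$, the vector $Ox_k$ is uniform on the unit sphere of their orthogonal complement. So every vector $z$ of norm at most one that is determined by them satisfies
\begin{equation}\label{eq:haar}
\E(z^\top Ox_k)^2\le1/(n-K).
\end{equation}
Let $A$, $C$ and $Q$ be the $n\times K$ matrices with columns $\Pi_\Ucal x_k$, $\Pi_\Vcal x_k$ and $Ox_k$. By \eqref{eq:haar}, $\E\|\Pi_\Vcal Q\|_F^2\le Kd/(n-K)$. Each answer equals $Q\lambda$ for some $\lambda$ with $\|\lambda\|\le\sqrt2$, which proves the first claim.

Let $B:=Q^\top A$. Its entries lie in $[-1,1]$, and \eqref{eq:haar} gives $\E B_{kl}^2\le1/(n-K)$ for $k\ge l$. So the distance from $B$ to the compact set of strictly upper triangular matrices with entries in $[-1,1]$ tends to zero in probability. Every matrix $B_0$ in that set has $\det(I-B_0)=1$ and $\operatorname{tr}((I-B_0)^{-1})=K$. By continuity and compactness, with probability tending to one, $Z:=(I-B)^{-1}$ exists and $\operatorname{tr}Z\le K+\frac12$.

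We have $A^\top A+C^\top C=I$ and $B^\top B\preceq A^\top A$, so $C^\top C\preceq I-B^\top B$. Since $BZ=Z-I$,
\[
\|CZ\|_F^2\le\|Z\|_F^2-\|Z-I\|_F^2=2\operatorname{tr}Z-K\le K+1.
\]
Set $\Phi:=CZQ^\top$, which has the same Frobenius norm as $CZ$. For each $k$, there is $\lambda\in\R^K$ with $b^k=A\lambda$, $\eta^k=C\lambda$ and $O(b^k+\eta^k)=Q\lambda$. Therefore
\[
\Phi\big(O(b^k+\eta^k)-b^k\big)=CZ(I-B)\lambda=\eta^k.\qedhere
\]
\end{proof}

\end{document}
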